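# Unbiased at a logarithmic price: near-optimal semi-supervised risk estimation via distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased semi-supervised learning minimises an unbiased estimate of the risk, so its generalisation bounds depend on the accuracy of that estimate uniformly over the model. We ask how much uniform accuracy must be given up in order to be unbiased. We consider binary labels missing completely at random, a bounded loss, and finite feature and parameter sets whose sizes enter no constant. Accuracy is the root mean square of the uniform error, for a given feature distribution and the worst label distribution.

An additive correction computed from the features never beats the Rademacher complexity of the $n_l$ labelled points. It can leave a constant error on models that are easy to learn. We construct an exactly unbiased estimator governed instead by a *distilled* complexity: the least sum of the $L^1$ distance from the model to a class of students and the Rademacher complexity of the students. Our main theorem is a converse. For every model and feature distribution, no estimator beats this complexity by more than a factor $O(\log n_l)$ and an additive $O(1/n_l)$, even if it is biased and knows the feature distribution. With enough unlabelled data, unbiasedness therefore costs at most a logarithmic factor, up to this additive term. We also give a model on which every unbiased estimator loses a factor of order $\log n_l/\log\log n_l$. The results are statistical, and we make no claim of computational efficiency.

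## 1 Introduction

Most methods of semi-supervised learning (SSL) add an unsupervised term to the empirical risk. Schmutz, Humbert and Mattei (2023) observed that this makes the risk estimate biased. They proposed DeSSL, which subtracts the same term evaluated on the labelled points. When labels are missing completely at random (MCAR), DeSSL is unbiased, can have a smaller variance than the supervised estimate, and satisfies a Rademacher generalisation bound. Their experiments suggest that debiasing also preserves the benefits of SSL when assumptions such as the cluster assumption hold.

Those benefits usually come from a reduction in complexity, which a variance calculation at a fixed parameter does not capture. A toy example shows the difficulty. Suppose the features form a few large clusters with constant labels, and keep only the classifiers that are nearly consistent under data augmentation. Each of them is close to a labelling of the clusters, so a few labels should suffice. Yet the classifier that is right on the labelled points and wrong everywhere else is also nearly consistent, and its empirical risk is zero. The Rademacher complexity of this model is of constant order.

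A biased estimator has an easy remedy: replace each classifier by the nearest cluster labelling before evaluating it. An unbiased estimator cannot ignore the difference between the two. This suggests a conflict between unbiasedness and the label savings for which SSL is used. We show that the conflict is at most logarithmic for every model in our setting, and that it does not disappear entirely.

### 1.1 Contributions

In the setting of Section 2, we prove the following results.

- We construct an exactly unbiased estimator, DiSSL, whose uniform error is controlled by the distilled complexity and by the Rademacher complexity of the whole sample, labelled and unlabelled (Theorems 3.1 and 3.2).
- We show that the distilled complexity is optimal among all estimators, for every model and feature distribution, up to a factor $O(\log n_l)$ and an additive $O(1/n_l)$ (Theorem 3.3). For the 0–1 loss, the minimiser of DiSSL is also near-optimal among learners that output an element of the model (Corollary 3.4).
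- We show that the logarithmic price of unbiasedness is necessary, up to a factor $\log\log n_l$ (Theorem 3.5).

## 2 Semi-supervised risk estimation

Let the feature set $\mathcal X$ and the parameter set $\Theta$ be finite and of arbitrary size. Labels lie in $\{-1,1\}$, and the loss $L(\theta;x,y)$ lies in $[0,1]$. Every such loss can be written
$$L(\theta;x,y)=a_\theta(x)+y f_\theta(x),\qquad |f_\theta|\le \tfrac12 .$$
A distribution $P$ is described by its feature marginal $\mu$ and by $\eta(x)=\mathbb E[y\mid x]$. The risk is $\mathcal R(\theta)=\mathbb E L(\theta;x,y)$.

We draw $n=n_l+n_u$ independent points. Under MCAR we can condition on which labels are observed, so we take the first $m:=n_l\ge2$ points to be labelled. Unbiasedness always refers to this conditional law. We assume $n\ge 2m$. We also allow $n=\infty$, which means that $\mu$ is known.

For functions on $\mathcal X$, the notation $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refers to $\mu$. For a random variable, $\|Z\|_{\rm rms}=(\mathbb EZ^2)^{1/2}$. The letter $C$ denotes universal constants.

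The error of a risk estimator $T=(T_\theta)_{\theta\in\Theta}$ at the marginal $\mu$ is
$$\Delta_\mu(T)=\sup_{\eta}\Big\|\max_\theta|T_\theta-\mathcal R(\theta)|\Big\|_{\rm rms}.$$
Any minimiser of $T$ has expected excess risk at most $2\Delta_\mu(T)$. We compare two benchmarks:

- $\Delta^*_m$ is the infimum of $\Delta_\mu(T)$ over all estimators that use $m$ labelled points and know $\mu$.
- $\Delta^{\rm unb}_m$ is the same infimum over the estimators that are unbiased for every $\theta$ and every $\eta$.

### 2.1 The complete case

The complete case estimator is $\hat{\mathcal R}_{CC}(\theta)=\frac1m\sum_{i\le m}L(\theta;x_i,y_i)$. Its usual analysis relies on Rademacher complexity. With independent uniform signs $\sigma_i$, we write
$$W(g)=\frac1m\sum_{i\le m}\sigma_i g(x_i),\qquad \mathrm{Rad}_m(g)=\Big\|\max_\theta|W(g_\theta)|\Big\|_{\rm rms},$$
where the second definition applies to a family $g=(g_\theta)_{\theta\in\Theta}$. We also put
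$$\varrho_n=\mathrm{Rad}_n(a)+\mathrm{Rad}_n(f),\qquad \varrho_\infty=0 .$$
This is the Rademacher bound we would have if all $n$ points were labelled. It tends to zero as unlabelled data are added.

### 2.2 Debiasing with an additive correction

The SSL and DeSSL objectives with a surrogate $H(\theta;x)$ and a weight $\lambda$ both have the form
$$T_\theta=\hat{\mathcal R}_{CC}(\theta)+B_\theta(x_1,\dots,x_n).\tag{1}$$

**Proposition 2.1.** *Every estimator of the form (1) satisfies $\Delta_\mu(T)\ge \mathrm{Rad}_m(f)$.*

To see this, take $\eta=0$. The error is $\frac1m\sum_{i\le m}y_if_\theta(x_i)$ plus a function of the features. Flipping all labels preserves the law of the data and changes the sign of the first term only. The triangle inequality gives the claim.

### 2.3 An example: consistency regularisation

We now make the toy example precise, using an expansion condition in the spirit of Wei et al. (2021). Partition $\mathcal X$ into $k$ clusters. Let $(x,x')$ be an exchangeable pair with marginal $\mu$, where the augmentation $x'$ lies in the cluster of $x$. Assume that
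$$\mathbb P(x\in S,\ x'\notin S)\ge\gamma\mu(S)$$
whenever $S$ lies in one cluster and has at most half of its mass. For $\tau\le1$, let the model consist of all classifiers $h$ with $\mathbb P(h(x)\ne h(x'))\le\tau$. We use the 0–1 loss, so $f_h=-h/2$.

Suppose every point has mass at most $\tau/(2m)$. A constant classifier can then be changed arbitrarily on $m$ points without leaving the model. Fitting the signs at the points that appear only once gives
$$\mathrm{Rad}_m(f)\ge\tfrac12(1-\tau/2)\ge\tfrac14 .$$
Every estimator of the form (1) therefore has error at least $1/4$, for any surrogate and any amount of unlabelled data. The same memorisation underlies the degeneracy of Laplacian regularisation found by Nadler et al. (2009).

### 2.4 Earlier work

Additive corrections also underlie prediction-powered inference (Angelopoulos et al., 2023) and doubly robust self-training (Zhu et al., 2023). Xu et al. (2025) study their efficiency, and Mani et al. (2025) their finite-sample variance, for finite-dimensional targets. Hirose et al. (2026) study distribution-free SSL through rewritings of the risk. Our question concerns the best uniform error over an arbitrary model.

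Replacing a hypothesis by a nearby simple one is a classical way to use the marginal (Benedek and Itai, 1991; Buescher and Kumar, 1996; Balcan and Blum, 2010). Suzuki et al. (2020) and Hsu et al. (2021) derive generalisation bounds from compression and distillation. We borrow the idea of students from these works. Evaluating a student in place of the original hypothesis gives a biased estimate of its risk. Bartl and Mendelson (2025) obtain uniform estimates by chaining, without requiring unbiasedness.

The closest converse we know is due to Hu et al. (2022). They bound the distribution-specific sample complexity of estimating all the correlations $\langle f_\theta,\eta\rangle$ in terms of metric entropy, with gaps polynomial in the inverse accuracy. Theorem 3.3 determines the optimal accuracy up to a logarithmic factor when $\eta$ is unrestricted.

Our weights are a variant of the unbiased ratio estimators of survey sampling (Hartley and Ross, 1954). Splitting a class into an $L^1$-small part and a stochastically small part is familiar from the Bernoulli theorem (Bednorz and Latała, 2014). Our converse uses Fernique's view of an expected maximum as an optimisation over couplings (see van Handel, 2025). Its iteration over scales is reminiscent of arguments for the duality of entropy (Artstein et al., 2004).

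## 3 DiSSL: debiasing via distillation

Let $\mathcal P$ be the unordered collection of all $n$ features, and let $\hat\mu$ be its empirical distribution. When $n=\infty$, conditioning on $\mathcal P$ is vacuous and $\hat\mu=\mu$.

Fix any soft pseudo-labeller $\eta_0:\mathcal X\to[-1,1]$ in advance. The choice $\eta_0=0$ is allowed. Put
$$H(\theta;x)=a_\theta(x)+\eta_0(x)f_\theta(x),\qquad z_i=y_i-\eta_0(x_i).$$
With this surrogate applied to all features and $\lambda=1$, DeSSL reads
$$\hat{\mathcal R}_{DeSSL}(\theta)=\int H(\theta;x)\,d\hat\mu(x)+\frac1m\sum_{i\le m}z_if_\theta(x_i).$$

For each $\theta$, choose a *student* $g_\theta:\mathcal X\to[-\frac12,\frac12]$. The students may depend on the data through $\mathcal P$ only. Define
$$e_\theta=f_\theta-g_\theta,\qquad \delta_\theta=\int|e_\theta|\,d\hat\mu,\qquad \bar e_\theta=\frac1m\sum_{i\le m}|e_\theta(x_i)| .$$
When $e_\theta(x_i)\ne0$, let
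$$w_{\theta,i}=\frac{c_\theta(x_i)}{\bar e_\theta},\qquad c_\theta(x)=\frac1{\mathbb E[\,1/\bar e_\theta\mid\mathcal P,\ x_1=x\,]},$$
and otherwise let $w_{\theta,i}=1$. The expectation is over the choice of which features are labelled, so it requires no labels. The DiSSL estimator is
$$\hat{\mathcal R}_{DiSSL}(\theta)=\int H(\theta;x)\,d\hat\mu(x)+\frac1m\sum_{i\le m}z_i\big[g_\theta(x_i)+w_{\theta,i}\,e_\theta(x_i)\big].\tag{2}$$

### 3.1 Is DiSSL still a debiased estimator?

**Theorem 3.1.** *For any students, any distribution and any $\theta$:*

1. *$\mathbb E\hat{\mathcal R}_{DiSSL}(\theta)=\mathcal R(\theta)$.*
2. *Almost surely, $\frac1m\sum_{i\le m}w_{\theta,i}|e_\theta(x_i)|\le\delta_\theta+\frac1m$.*
3. *$\mathbb E\big[(\hat{\mathcal R}_{DiSSL}(\theta)-\hat{\mathcal R}_{DeSSL}(\theta))^2\mid\mathcal P\big]\le\frac{16}m\big(\delta_\theta+\frac1m\big)$.*

The proof is in Appendix B. The second property prevents memorisation. A parameter may differ from its student at every labelled point, but the effect on its estimated risk is limited by their distance on the whole sample. The third property shows that, at a fixed $\theta$, DiSSL and DeSSL differ by $o(m^{-1/2})$ when $\delta_\theta\to0$ and $m\to\infty$. In that regime, the variance reduction provided by $\eta_0$ is retained to first order.

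### 3.2 How accurate is DiSSL over the whole model?

We define the *distilled complexity*
$$\mathfrak D_m=\min_{g}\Big\{\max_\theta\|f_\theta-g_\theta\|_1+\mathrm{Rad}_m(g)\Big\},$$
where the minimum is over all families of students. From now on, DiSSL uses students that attain the observable version
$$\hat{\mathfrak D}_m=\min_g\Big\{\max_\theta\delta_\theta+\mathbb E\big[\max_\theta W(g_\theta)^2\mid\mathcal P\big]^{1/2}\Big\}.$$
This is a convex program that involves no labels, although it is very large in general.

**Theorem 3.2.** *For every model and every marginal,*
$$\Delta_\mu(\hat{\mathcal R}_{DiSSL})\le20\,(\mathfrak D_m+\varrho_n)+\frac2m .$$

The proof is in Appendix C. Taking $g=f$ shows that $\mathfrak D_m\le\mathrm{Rad}_m(f)$. By Proposition 2.1, the worst-case error of DiSSL is thus within a constant factor of that of every estimator (1), up to $O(\varrho_n+1/m)$.

It can be much smaller. In the example of Section 2.3, let $\bar h$ take the majority value of $h$ on each cluster, and use the student $-\bar h/2$. Expansion gives $\mu(h\ne\bar h)\le\tau/(2\gamma)$. The Cauchy–Schwarz inequality over the $k$ clusters bounds the complexity of the students, so
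$$\mathfrak D_m\le\frac{\tau}{2\gamma}+\frac12\sqrt{\frac km}.$$
With enough unlabelled data, DiSSL has error $O(\tau/\gamma+\sqrt{k/m})$ on this model, whereas every estimator (1) has error at least $1/4$.

### 3.3 Can a biased estimator do much better?

Our main result shows that a model whose risk can be estimated uniformly by any method must admit good students.

**Theorem 3.3.** *For every model, every marginal and every integer $J\ge1$,*
$$\mathfrak D_m\le C\Big(J\Delta_m^*+2^{-J}+\frac1m\Big).$$

Taking $J=\lceil\log_2m\rceil$ and applying Theorem 3.2 gives the first part of the following corollary.

**Corollary 3.4.** *For every model and every marginal,*
$$\Delta_\mu(\hat{\mathcal R}_{DiSSL})\le C\Big(\Delta^*_m\log m+\varrho_n+\frac1m\Big),\qquad 
\Delta^{\rm unb}_m\le C\Big(\Delta^*_m\log m+\frac1m\Big).$$
*For the 0–1 loss, let $\mathcal E_m^*$ be the minimax expected excess risk, over all $\eta$, of learners that know $\mu$ and output an element of $\Theta$. Every minimiser $\hat\theta$ of DiSSL satisfies*
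$$\mathbb E\mathcal R(\hat\theta)-\min_\theta\mathcal R(\theta)\le C\Big(\mathcal E^*_m\log m+\varrho_n+\frac1{\sqrt m}\Big).$$

Both results are proved in Appendix D. If no good students exist, convex duality produces a bounded random regression function that correlates with the model and is a conditional average of pure noise. We sample labels from this function, replace it by its posterior mean, and repeat. An information inequality forces its root mean square norm to halve at each step. Its correlation with the model therefore disappears within $O(\log m)$ steps, and one of these steps must be a hard estimation problem.

**Remark (more classes).** With $\kappa$ classes, the bound on $\Delta_m^{\rm unb}$ holds with an extra factor $\kappa-1$. Write
$$L(\theta;x,y)=L(\theta;x,1)+\sum_{j=2}^{\kappa}\mathbb 1\{y=j\}\big(L(\theta;x,j)-L(\theta;x,1)\big).$$
The mean of the first term is known from $\mu$. Each other term is a binary problem, equivalent to the original problem restricted to the labels $\{1,j\}$. We add the $\kappa-1$ unbiased estimators.

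### 3.4 Is unbiasedness free?

The logarithmic factor cannot be replaced by a constant, whichever unbiased estimator is used.

**Theorem 3.5.** *For every sufficiently large $m$, there are a model, a loss and a marginal such that*
$$\Delta^{\rm unb}_m\ge\frac1{4\sqrt m}\qquad\text{and}\qquad\Delta_m^*\le\frac{C}{\sqrt m}\cdot\frac{\log\log m}{\log m}.$$

The proof is in Appendix E. The parameters are paths in a tree of depth about $\log m/\log\log m$, and each level contributes the same amount of sampling noise. A biased estimator can discard the parts of the tree in which it detects no signal, and then pays for one level only. An unbiased estimator pays for all of them.

## 4 Conclusion

With enough unlabelled data, an exactly unbiased risk estimate can be nearly as accurate over a whole model as any estimate. Up to an additive $O(1/n_l)$, the worst-case price of unbiasedness lies between $\log n_l/\log\log n_l$ and $\log n_l$ in order. An additive correction computed from the features does not suffice in general, but reweighting the labelled points according to the parameter does.

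Three questions remain open. The first is the $\log\log n_l$ gap. The second is the efficient computation of good students for deep models. The third is optimality for an individual label distribution, since our results are optimal for each marginal but worst-case over the labels.

## A Standard tools

Besides symmetrisation and the inequalities of Hoeffding and Bernstein, we use the following results.

**Contraction.** If $\phi$ is 1-Lipschitz, then $\mathbb E\max_\theta W(\phi\circ g_\theta)\le\mathbb E\max_\theta W(g_\theta)$ (Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If also $\phi(0)=0$, then $\mathrm{Rad}_m(\phi\circ g)\le2\,\mathrm{Rad}_m(g)$. Multiplying the terms of a Rademacher sum by scalars in $[-1,1]$ does not increase the second moment of its norm (Ledoux and Talagrand, 1991, Theorems 4.12 and 4.4).

**Hoffmann-Jørgensen's inequality.** If $|g_\theta|\le1$ for all $\theta$, then
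$$\mathrm{Rad}_m(g)\le C\Big(\mathbb E\max_\theta|W(g_\theta)|+\frac1m\Big)\tag{3}$$
(Ledoux and Talagrand, 1991, Theorem 6.20).

**Talagrand's inequality.** Let $Z_1,\dots,Z_m$ be i.i.d. centred Euclidean vectors with $|Z_i|\le B$ and covariance at most the identity, and let $Y=|\sum_iZ_i|$. For every $u>0$, with probability at least $1-2e^{-u}$,
$$|Y-\mathbb EY|\le C\Big(\sqrt{u(m+B\,\mathbb EY)}+Bu\Big)\tag{4}$$
(see Massart, 2000).

## B Proof of Theorem 3.1

We drop the index $\theta$ and condition on $\mathcal P$. The labelled features are then drawn without replacement from $\mathcal P$, or independently from $\mu$ when $n=\infty$.

**Unbiasedness.** By the definition of $c$ and exchangeability, $\mathbb E[w_i\mid\mathcal P,x_i]=1$. Given all the features in order, $z_i$ has mean $\eta(x_i)-\eta_0(x_i)$. Hence
$$\mathbb E[z_iw_ie(x_i)\mid\mathcal P]=\mathbb E[z_ie(x_i)\mid\mathcal P].$$
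DiSSL therefore has the same expectation as DeSSL. This expectation is $\mathcal R(\theta)$, because $L=H+zf$.

**Total weight.** Put $c^*=\delta+1/m$. By Jensen's inequality and $|e|\le1$,
$$c(x)\le\mathbb E[\bar e\mid\mathcal P,x_1=x]\le\frac1m+\frac{m-1}m\cdot\frac n{n-1}\,\delta\le c^*,$$
where $n/(n-1)$ is read as $1$ when $n=\infty$. If $\bar e>0$, the numbers $p_i=|e(x_i)|/(m\bar e)$ sum to one, and
$$\frac1m\sum_iw_i|e(x_i)|=\sum_ip_ic(x_i)\le c^* .$$
Terms with $p_i=0$ are omitted. If $\bar e=0$, the left side vanishes and we set all $p_i=0$.

**Distance to DeSSL.** Let $V=\sum_ip_i(c^*-c(x_i))\in[0,c^*]$. Since $|z_i|\le2$,
$$|\hat{\mathcal R}_{DiSSL}-\hat{\mathcal R}_{DeSSL}|\le2\sum_ip_i|c(x_i)-\bar e|\le2\big(V+|c^*-\bar e|\big).$$
The identity $\mathbb E[w_i\mid\mathcal P,x_i]=1$ gives $\mathbb E[\sum_ip_ic(x_i)\mid\mathcal P]=\delta$. Thus $\mathbb E[V\mid\mathcal P]\le1/m$ and $\mathbb E[V^2\mid\mathcal P]\le c^*/m$.

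The variable $\bar e$ has conditional mean $\delta$ and conditional variance at most $\delta/m$. Thus $\mathbb E[(c^*-\bar e)^2\mid\mathcal P]\le c^*/m$ as well. The triangle inequality gives the bound $16c^*/m$. ∎

## C Proof of Theorem 3.2

Let $P_m$ be the average over the labelled pairs. Let $P_n$ be the average over all $n$ pairs, including their hidden labels, with $P_\infty=P$. From (2),
$$\hat{\mathcal R}_{DiSSL}(\theta)-P_nL(\theta)=(P_m-P_n)(zg_\theta)+\frac1m\sum_{i\le m}z_iw_{\theta,i}e_\theta(x_i)-P_n(ze_\theta).$$
By Theorem 3.1, the last two terms total at most $4\delta_\theta+2/m$ in absolute value, simultaneously for all $\theta$.

For the first term, let $P_m'$ be the average over the pairs $m+1,\dots,2m$. Given the unordered collection of all pairs and the first $m$ pairs, the conditional expectation of $(1-m/n)(P_m-P_m')$ is $P_m-P_n$. Swapping the pairs $i$ and $m+i$ preserves both $\mathcal P$ and the law of the data. Jensen's inequality, random swaps and contraction therefore give
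$$\begin{aligned}
\mathbb E\big[\max_\theta|(P_m-P_n)(zg_\theta)|^2\mid\mathcal P\big]
&\le4\,\mathbb E\Big[\max_\theta\Big|\frac1m\sum_{i\le m}\sigma_iz_ig_\theta(x_i)\Big|^2\,\Big|\,\mathcal P\Big]\\
&\le16\,\mathbb E\big[\max_\theta W(g_\theta)^2\mid\mathcal P\big].
\end{aligned}$$
For $n=\infty$ this is ordinary symmetrisation. Symmetrisation also gives $\|\max_\theta|(P_n-P)L(\theta)|\|_{\rm rms}\le2\varrho_n$. Hence
$$\Delta_\mu(\hat{\mathcal R}_{DiSSL})\le4\|\hat{\mathfrak D}_m\|_{\rm rms}+\frac2m+2\varrho_n.\tag{5}$$

Let $g^*$ attain $\mathfrak D_m$, and use it as a candidate in $\hat{\mathfrak D}_m$. By symmetrisation and contraction,
$$\begin{aligned}
\|\hat{\mathfrak D}_m\|_{\rm rms}&\le\mathfrak D_m+\Big\|\max_\theta\Big|\int|f_\theta-g^*_\theta|\,d(\hat\mu-\mu)\Big|\Big\|_{\rm rms}\\
&\le\mathfrak D_m+4\,\mathrm{Rad}_n(f)+4\,\mathrm{Rad}_n(g^*).
\end{aligned}$$
An average of $n$ terms is the mean of its sub-averages of size $m$. Hence $\mathrm{Rad}_n(g^*)\le\mathrm{Rad}_m(g^*)\le\mathfrak D_m$, and $\|\hat{\mathfrak D}_m\|_{\rm rms}\le5\mathfrak D_m+4\varrho_n$. Substituting in (5) proves the theorem. ∎

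## D Proofs of Theorem 3.3 and Corollary 3.4

We may discard points of zero mass. A procedure that knows $\mu$ can simulate its unlabelled data, so we treat those data as internal randomness.

**Lemma D.1.** *Let $\mathcal F\subset[-\frac12,\frac12]^{\mathcal X}$ be finite, and put $\Phi(\eta)=\max_{f\in\mathcal F}\langle f,\eta\rangle$. Suppose that a possibly randomised rule $\hat f\in\mathcal F$, based on $m$ labelled points, satisfies*
$$\mathbb E_\eta\big[\Phi(\eta)-\langle\hat f,\eta\rangle\big]\le\varepsilon\qquad\text{for all }\eta:\mathcal X\to[-1,1].$$
*Let $J\ge1$ be an integer and $\psi=3J\varepsilon+2^{-J}$. Then there are functions $g_f\in[-\frac12,\frac12]^{\mathcal X}$ such that*
$$\max_f\|f-g_f\|_1\le\psi\qquad\text{and}\qquad\mathbb E\max_fW(g_f)\le\psi .$$

*Proof.* Define
$$\Psi=\min_{(g_f)\in(\mathbb R^{\mathcal X})^{\mathcal F}}\ \mathbb E\max_{f}\big[W(g_f)+\|f-g_f\|_1\big].$$
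The objective is convex and piecewise linear. It is nonnegative because $\mathbb EW(g)=0$, so the minimum is attained. At a minimiser, both $\max_f\|f-g_f\|_1$ and $\mathbb E\max_fW(g_f)$ are at most $\Psi$. Clipping the $g_f$ to $[-\frac12,\frac12]$ increases neither quantity, by contraction. It remains to prove $\Psi\le\psi$.

**Step 1: duality.** Let $\omega=(x_i,\sigma_i)_{i\le m}$ be the variables that define $W$. Write the maximum over $f$ as a maximum over conditional laws $q(f\mid\omega)$. These laws form a compact convex set. The resulting objective is linear in $q$, and continuous and convex in $(g_f)$. By the minimax theorem, there is a random element $\mathbf f$ of $\mathcal F$, coupled with $\omega$, such that
$$\Psi=\sum_{f:\,\mathbb P(\mathbf f=f)>0}\mathbb P(\mathbf f=f)\,\inf_g\big\{\mathbb E[W(g)\mid\mathbf f=f]+\|f-g\|_1\big\}.$$

The linear form $g\mapsto\mathbb E[W(g)\mid\mathbf f=f]$ equals $\langle g,\zeta^f\rangle$ for some function $\zeta^f$. The infimum is $\langle f,\zeta^f\rangle$ if $\|\zeta^f\|_\infty\le1$, and $-\infty$ otherwise. The second case is excluded because $\Psi\ge0$. The random function $\zeta_0=\zeta^{\mathbf f}$ thus satisfies $\mathbb E\Phi(\zeta_0)\ge\Psi$. It also satisfies, for $k=0$,
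$$\|\zeta_k\|_\infty\le1,\qquad\mathbb E[W(g)\mid\zeta_k]=\langle g,\zeta_k\rangle\quad\text{for all }g.\tag{6}$$

**Step 2: a chain of posterior means.** Given $\zeta_k$, draw a fresh sample $D_k$ of $m$ labelled points with marginal $\mu$ and regression function $\zeta_k/3$. Set
$$\zeta_{k+1}=\mathbb E[\zeta_k\mid D_k].$$
The variables $\omega$ and $D_k$ are independent given $\zeta_k$. Hence (6) implies
$$\mathbb E[W(g)\mid D_k]=\langle g,\zeta_{k+1}\rangle\quad\text{for all }g.\tag{7}$$
In particular, (6) holds for $k+1$.

**Step 3: the chain contracts.** We use data processing, and then compare $D_k$ with a sample whose labels are fair coins. A sign with mean $t$ has Kullback–Leibler divergence at most $t^2$ from a fair sign. The mutual information therefore satisfies
$$I(\omega;D_k)\le I(\zeta_k;D_k)\le\frac m9\,\mathbb E\|\zeta_k\|_2^2.\tag{8}$$

For $|t|\le1$ we have $\cosh t-1\le\frac59t^2$. So every fixed $g$ with $\|g\|_\infty\le1$ satisfies
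$$\log\mathbb Ee^{mW(g)}=m\log\int\cosh g\,d\mu\le\frac59m\|g\|_2^2 .$$
Fix a value of $D_k$ and take $g=\zeta_{k+1}$. By (7) and the Donsker–Varadhan inequality,
$$m\|\zeta_{k+1}\|_2^2=\mathbb E[mW(\zeta_{k+1})\mid D_k]\le\mathrm{KL}(\mathbb P_{\omega\mid D_k}\,\|\,\mathbb P_\omega)+\frac59m\|\zeta_{k+1}\|_2^2 .$$
Taking expectations and using (8) gives
$$\mathbb E\|\zeta_{k+1}\|_2^2\le\tfrac14\,\mathbb E\|\zeta_k\|_2^2 .$$
Consequently $\mathbb E\Phi(\zeta_J)\le\mathbb E\|\zeta_J\|_2\le2^{-J}$.

**Step 4: each step loses little.** Apply the rule $\hat f$ to $D_k$. The hypothesis at $\eta=\zeta_k/3$ and the definition of $\zeta_{k+1}$ give
$$\mathbb E\Phi(\zeta_k)-3\varepsilon\le\mathbb E\langle\hat f(D_k),\zeta_k\rangle=\mathbb E\langle\hat f(D_k),\zeta_{k+1}\rangle\le\mathbb E\Phi(\zeta_{k+1}).$$
Summing over $k<J$ yields $\Psi\le\mathbb E\Phi(\zeta_0)\le3J\varepsilon+2^{-J}$. ∎

For any $f_0\in\mathcal F$, the symmetry of $W$ shows that the students of Lemma D.1 satisfy
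$$\begin{aligned}
\mathbb E\max_f|W(g_f)|&\le\mathbb E|W(g_{f_0})|+2\,\mathbb E\max_fW(g_f-g_{f_0})\\
&\le\mathbb E|W(g_{f_0})|+2\psi.
\end{aligned}\tag{9}$$

**Proof of Theorem 3.3.** Let $T$ be any estimator, and take $\mathcal F=\{f_\theta:\theta\in\Theta\}\cup\{0\}$. Estimate $\langle f_\theta,\eta\rangle$ by $T_\theta-\int a_\theta\,d\mu$, and estimate $\langle0,\eta\rangle$ by $0$. Selecting the largest estimate satisfies the hypothesis of Lemma D.1 with $\varepsilon=2\Delta_\mu(T)$.

Use (9) with $f_0=0$. Since $\mathbb E|W(g_0)|\le\|g_0\|_1\le\psi$, inequality (3) gives
$$\mathfrak D_m\le\psi+C(3\psi+1/m).$$
Taking the infimum over $T$ proves the theorem. ∎

**Proof of Corollary 3.4.** Take $J=\lceil\log_2m\rceil$. The first inequality follows from Theorems 3.2 and 3.3. The second is its case $n=\infty$, since DiSSL is unbiased.

For the 0–1 loss, $\mathcal R(\theta)=\frac12+\langle f_\theta,\eta\rangle$. A learner with outputs in $\Theta$ and worst-case excess risk $\varepsilon$ is thus a rule as in Lemma D.1 for $\mathcal F=\{-f_\theta:\theta\in\Theta\}$. In (9) we now use $\mathbb E|W(g_{f_0})|\le m^{-1/2}$. Changing the signs of the students and applying (3) gives
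$$\mathfrak D_m\le C(\mathcal E_m^*\log m+m^{-1/2}).$$
The excess risk of $\hat\theta$ is at most $2\Delta_\mu(\hat{\mathcal R}_{DiSSL})$, so Theorem 3.2 completes the proof. ∎

## E Proof of Theorem 3.5

Throughout this appendix, $m$ is sufficiently large, and $|\cdot|$ and the dot product are Euclidean.

### E.1 The model

Put
$$\ell=\lceil\log m\rceil,\qquad K=\Big\lfloor\frac{\log m}{120\log\ell}\Big\rfloor,\qquad N_k=\ell^{6k},\qquad N=\sum_{k=1}^KN_k\le2m^{1/20}.$$
A parameter is a sequence $\theta=(s_1,\dots,s_K)$ with $s_k\in\{-1,1\}^{N_k}$. Its node at depth $k$ is the prefix $v_k=(s_1,\dots,s_{k-1})$.

A feature $x$ contains one block $x_v\in\{-1,1\}^{N_k}$ for each node $v$ of each depth $k\le K$. Under $\mu$, all coordinates are independent uniform signs. There are at most $N2^N\le4^N$ coordinates. Define
$$F_\theta(x)=\sum_{k=1}^K\frac{s_k\cdot x_{v_k}}{N_k},\qquad L(\theta;x,y)=\frac12+\frac{yF_\theta(x)}{2K}\in[0,1].$$

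Estimating the risk amounts to estimating $\langle F_\theta,\eta\rangle$, with errors divided by $2K$. For the latter problem, we give an estimator with error at most $6/\sqrt m$. We then show that every unbiased estimator has error at least $K/(2\sqrt m)$. These two bounds prove the theorem.

### E.2 A biased estimator

Let $S=m^{-1/2}\sum_{i\le m}y_ix_i$. For each node, write $S_v=b_v+\xi_v$, where $b_v=\mathbb ES_v$. The coordinates of $x$ are orthonormal in $L^2(\mu)$, so Bessel's inequality gives $\sum_v|b_v|^2\le m$. The deterministic set $A=\{v:|b_v|\ge1\}$ therefore has at most $m$ elements.

Call a node $v$ of depth $k$ *active* if $|S_v|^2\ge N_k(1+\ell^{-2})$. Let $k(\theta)$ be the depth of the deepest active node of $\theta$, with $k(\theta)=0$ if there is none. Define
$$T_\theta=\frac1{\sqrt m}\sum_{k\le k(\theta)}\frac{s_k\cdot S_{v_k}}{N_k}.$$

**Concentration.** Fix a node $v$ of depth $k$ and put $u_k=10N_k/\ell^5$. The vectors $y_ix_{i,v}$, once centred, have norm at most $2\sqrt{N_k}$ and covariance at most the identity. Moreover $\mathbb E|\xi_v|^2\in[N_k-1,N_k]$.

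Since $N_k\le m^{1/20}$, integrating (4) gives $\mathrm{Var}|\xi_v|\le C$, so $\mathbb E|\xi_v|=\sqrt{N_k}+O(1)$. By (4) and Bernstein's inequality, with probability at least $1-4e^{-u_k}$,
$$\big||\xi_v|-\sqrt{N_k}\big|\le C\sqrt{u_k},\qquad|\xi_v\cdot b_v|\le C|b_v|\sqrt{u_k}.\tag{10}$$
There are at most $\exp(2N_k/\ell^6)$ nodes of depth $k$. Thus (10) holds at all nodes with probability at least $1-4Km^{-8}$.

On this event, $|\xi_v|\le2\sqrt{N_k}$ and $|\xi_v|^2=N_k+O(N_k\ell^{-5/2})$. Also $2|\xi_v\cdot b_v|\le\frac12|b_v|^2+Cu_k$. Hence
$$\big||S_v|^2-N_k-|b_v|^2\big|\le\frac12|b_v|^2+\frac{N_k}{2\ell^2}.$$
An active node therefore has $|b_v|^2\ge N_k/(3\ell^2)\ge1$ and belongs to $A$. An inactive node has $|b_v|^2\le3N_k/\ell^2$.

A node $v$ of depth $k$ determines the partial sum $F_v=\sum_{j<k}s_j\cdot x_{v_j}/N_j$. This sum satisfies $|F_v|\le K$ and $\|F_v\|_2^2\le2\ell^{-6}$. By Bernstein's inequality, with probability at least $1-2me^{-\ell^6/5}$,
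$$\Big|\frac1m\sum_{i\le m}y_iF_v(x_i)-\langle F_v,\eta\rangle\Big|\le\frac1{\sqrt m}\qquad\text{for all }v\in A.\tag{11}$$

**The error.** Suppose that (10) and (11) hold, and fix any $\theta$. The error $|T_\theta-\langle F_\theta,\eta\rangle|$ has three contributions.

- The levels $k<k(\theta)$ together contribute at most $1/\sqrt m$, by (11) at the active node $v_{k(\theta)}$.
- The level $k=k(\theta)$ contributes at most $|\xi_{v_k}|/\sqrt{mN_k}\le2/\sqrt m$.
- Each level $k>k(\theta)$ is inactive and contributes at most $|b_{v_k}|/\sqrt{mN_k}\le\sqrt3/(\ell\sqrt m)$.

Since $K\le\ell$, the total is at most $5/\sqrt m$. On the complementary event, the error is at most $2K$. The root mean square of the uniform error is thus at most $6/\sqrt m$, for every $\eta$.

### E.3 Every unbiased estimator pays for all levels

Let $T_\theta$ be unbiased for $\langle F_\theta,\eta\rangle$, for every $\theta$ and $\eta$. By Jensen's inequality we may average out its unlabelled data and internal randomness. Write $\mathbb E_0$ for expectation under $\eta=0$. All root mean square norms below refer to this law, under which every target equals zero.

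**Step 1: unbiasedness extends to complex regression functions.** Unbiasedness states that
$$\mathbb E_0\Big[T_\theta\prod_{i\le m}\big(1+y_i\eta(x_i)\big)\Big]=\sum_x\mu(x)F_\theta(x)\eta(x)\tag{12}$$
for all $\eta\in[-1,1]^{\mathcal X}$. Both sides are polynomials in $\eta$, so (12) holds for all $\eta\in\mathbb C^{\mathcal X}$.

The empirical mean $T^0_\theta=F_\theta(S)/\sqrt m$ is also unbiased. Therefore
$$\mathbb E_0[T_\theta\varphi]=\mathbb E_0[T^0_\theta\varphi]\tag{13}$$
for every complex linear combination $\varphi$ of products $\prod_i(1+y_i\eta(x_i))$ with complex $\eta$.

**Step 2: a random path that follows the noise.** Let $S^\theta\in\mathbb R^N$ and $x^\theta\in\{-1,1\}^N$ be the concatenations of the blocks along the path $\theta$. For $u\in\mathbb R^N$, indexed by pairs $(k,j)$, define
$$p_\theta(u)=\prod_{k\le K}\prod_{j\le N_k}\frac{1+s_{k,j}\sin u_{k,j}}2 .$$
Summing over $s_K$, then over $s_{K-1}$, and so on, gives $\sum_\theta p_\theta(S^\theta)=1$. A differentiated factor has absolute value at most $1/2$ for each of the two values of its sign. The same summation therefore gives
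$$\sum_\theta|(\partial^\alpha p_\theta)(S^\theta)|\le1\qquad\text{for every multi-index }\alpha.\tag{14}$$

Draw $\theta$ with probabilities $p_\theta(S^\theta)$. Given $S$ and $v_k$, the sign $s_{k,j}$ has mean $\sin S_{v_k,j}$. Under $\mathbb E_0$ the coordinates of $S$ are independent, and the probability of reaching a node depends only on the blocks of its strict ancestors. If $U$ denotes one coordinate of $S$, it follows that
$$\mathbb E_0\sum_\theta T^0_\theta\,p_\theta(S^\theta)=\frac K{\sqrt m}\,\mathbb E_0[U\sin U]=\frac K{\sqrt m}\big(e^{-1/2}+o(1)\big).\tag{15}$$
Here we used $\mathbb E_0[U\sin U]=\sqrt m\,\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})$.

**Step 3: approximating the path by functions allowed in (13).** Expand
$$p_\theta(u)=\sum_{t\in\{-1,0,1\}^N}\hat p_\theta(t)\,e^{\mathrm i t\cdot u},$$
and set
$$\varphi_\theta=\sum_t\hat p_\theta(t)\,e^{-|t|^2/2}\prod_{i\le m}\Big(1+\mathrm i\,y_i\tan\frac{t\cdot x_i^\theta}{\sqrt m}\Big).$$
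Identity (13) applies to $\varphi_\theta$. Since $1+\mathrm iy\tan a=e^{\mathrm iya}/\cos a$ for $y=\pm1$,
$$\varphi_\theta=\sum_t\hat p_\theta(t)\,e^{\mathrm it\cdot S^\theta}e^{Q_\theta(t)},\qquad Q_\theta(t)=-\frac{|t|^2}2-\sum_{i\le m}\log\cos\frac{t\cdot x_i^\theta}{\sqrt m}.$$

The function $\rho(a)=-\log\cos a-a^2/2$ has nonnegative Taylor coefficients, and $\rho(a)\le a^4$ for $|a|\le1$. Let $D$ be the maximum of $|\frac1m\sum_ix_{i,j}x_{i,j'}|$ over all pairs of distinct coordinates $j,j'$ of the full feature vector. The quadratic part of $Q_\theta$ is
$$\frac12\,t^\top\Big(\frac1m\sum_ix_i^\theta(x_i^\theta)^\top-I\Big)t,$$
and this matrix has zero diagonal. The Taylor coefficients of every $Q_\theta$ are therefore bounded in absolute value by those of
$$\bar Q(t)=\frac D2\Big(\sum_jt_j\Big)^2+m\,\rho\Big(\frac{\sum_jt_j}{\sqrt m}\Big),$$
which does not depend on $\theta$. These series converge absolutely on $[-1,1]^N$, because $N\le\sqrt m$.

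Write $e^{Q_\theta(t)}-1=\sum_{\alpha\ne0}q_{\theta,\alpha}t^\alpha$. Each $|q_{\theta,\alpha}|$ is at most the corresponding coefficient of $e^{\bar Q}-1$, and
$$\varphi_\theta-p_\theta(S^\theta)=\sum_{\alpha\ne0}q_{\theta,\alpha}\,\big((-\mathrm i\partial)^\alpha p_\theta\big)(S^\theta).$$
By (14),
$$Z:=\sum_\theta|\varphi_\theta-p_\theta(S^\theta)|\le e^{\bar Q(1,\dots,1)}-1\le\exp\Big(\frac{DN^2}2+\frac{N^4}m\Big)-1 .$$
We always have $D\le1$, and Hoeffding's inequality gives $\mathbb P(D>m^{-1/4})\le2\cdot16^Ne^{-\sqrt m/2}$. Since $N^2\le4m^{1/10}$, we obtain
$$\|Z\|_{\rm rms}=O(m^{-3/20}).\tag{16}$$

**Step 4: conclusion.** The maximum absolute value of the at most $4^N$ coordinates of $S$ has root mean square $O(\sqrt N)$. Hence
$$\Big\|\max_\theta|T^0_\theta|\Big\|_{\rm rms}=O\Big(\frac{Km^{1/40}}{\sqrt m}\Big).$$
By (13), (15), (16) and the Cauchy–Schwarz inequality,
$$\Big|\mathbb E_0\sum_\theta T_\theta\varphi_\theta\Big|=\Big|\mathbb E_0\sum_\theta T^0_\theta\varphi_\theta\Big|\ge\frac K{\sqrt m}\big(e^{-1/2}-o(1)\big).$$
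Since $\sum_\theta|\varphi_\theta|\le1+Z$, the left side is at most $\|\max_\theta|T_\theta|\|_{\rm rms}\,(1+\|Z\|_{\rm rms})$. Finally $e^{-1/2}>1/2$, so for large $m$,
$$\Big\|\max_\theta|T_\theta|\Big\|_{\rm rms}\ge\frac K{2\sqrt m}.\qquad∎$$
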